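\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\CSK}{C_{\mathrm{SK}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bu}{\mathbf u}

\begin{document}
\title{Tight Extensions of the Partition Bound for Multiterminal Secret Key Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite-alphabet discrete memoryless multiple source with \(k\ge2\) target terminals and \(h\) helpers, the Csisz\'ar--Narayan formula gives the secret key capacity as a minimum over fractional partitions. Keeping only ordinary partitions gives the partition bound. Pathegama and Bhattacharya showed that this bound is tight for all sources exactly when \(k=2\) or \(h\le2\). For every \(k\) and \(h\), we determine all closed sets of fractional partitions that give a bound tight for all sources. There is a unique smallest such set. It is built from minimal balanced collections of helpers, and each of its members is the unique minimizer for some binary source. We apply this to the \(d\)-fold partition bound, which allows weights with a common denominator of at most \(d\). For \(d=2,3\), it is tight for all sources if and only if \(k=2\), \(h\le d+1\), or \((k,h)=(3,d+2)\). The least sufficient \(d\) is at least \(2^{\lfloor h/3\rfloor}\) for \(k\ge3\), and equals \(\kappa^{(1/2-o(1))h}\) as \(\kappa=\min\{k,h\}\to\infty\). Finally, for every \(k\ge3\) and every fixed \(d\), we construct sources with many helpers whose \(d\)-fold bound is at least \((3k-3)/(2k-1)-o(1)\) times their capacity.
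\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that each terminal in \(V=[m]\) observes one component of a finite-alphabet discrete memoryless multiple source (DMMS) \(X_V=(X_1,\dots,X_m)\). After unlimited public discussion, the terminals in a target set \(A\subseteq V\) must hold a common key that is concealed from an eavesdropper who sees only the discussion. The other terminals are helpers. We write \(k=|A|\ge2\) for the number of targets, \(h=m-k\) for the number of helpers, and \(\CSK(A)\) for the largest achievable key rate.

The two-terminal problem goes back to Maurer \cite{maurer} and to Ahlswede and Csisz\'ar \cite{ac}. For general \(m\) and \(A\), Csisz\'ar and Narayan \cite{cn} determined \(\CSK(A)\) by a linear program (LP), whose dual ranges over fractional partitions of \(V\). They also singled out the upper bound given by ordinary partitions, now called the \emph{partition bound}. This bound is tight without helpers \cite{chan,cz}, but Chan \cite{chan} found a source with three targets and three helpers for which it is \(4/3\) times the capacity.

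Recently, Pathegama and Bhattacharya \cite{pb} proved that the partition bound is tight for every source if and only if \(k=2\) or \(h\le2\). For all other pairs \((k,h)\), their theorem shows that further fractional partitions are needed, but it does not identify them. This leads to our main question: \emph{given \(m\) and \(A\), which fractional partitions must be kept in order to obtain the capacity of every source?}

We answer it for all \(m\) and \(A\). We describe a finite set \(\mathcal E(A)\) such that a closed set of fractional partitions gives the capacity of every source if and only if it contains \(\mathcal E(A)\). The members of \(\mathcal E(A)\) are built from Shapley's minimal balanced collections \cite{shapley} on sets of helpers. The theorem of \cite{pb} identifies the cases in which all members of \(\mathcal E(A)\) are ordinary partitions.

We then study the \emph{\(d\)-fold partition bound}, in which the weights may have any common denominator up to \(d\). For \(d=1\) this is the partition bound. The least \(d\) that makes it tight for every source turns out to be a purely combinatorial number \(\Delta(k,h)\). We list all the tight cases for \(d=2\) and \(d=3\), give the irredundant capacity formula for three helpers, and determine \(\log\Delta(k,h)\) asymptotically as \(\min\{k,h\}\to\infty\).

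These results leave open the possibility that the \(d\)-fold bounds converge to the capacity uniformly over sources. We show that they do not, even with three targets. For every fixed \(d\), with the number of helpers unrestricted, the worst-case ratio of the bound to the capacity is at least \((3k-3)/(2k-1)\). This equals \(6/5\) for \(k=3\) and tends to \(3/2\) as \(k\) grows.

The sufficiency of \(\mathcal E(A)\) follows by uncrossing, the method used in \cite{chan,pb}. For necessity, we construct a binary source for each member of \(\mathcal E(A)\) at which that member is the only minimizer. The asymptotic lower bound on \(\Delta(k,h)\) uses the ill-conditioned matrices of Alon and V\~u \cite{av}. The last result uses a source made of parity checks at many scales in a simplex.

\subsection*{Layout of this paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the results. Section~\ref{sec:basic} proves the classification. Section~\ref{sec:denom} treats denominators, and Section~\ref{sec:gap} constructs the sources with a gap independent of \(d\). Section~\ref{sec:conclusion} lists open questions.

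\section{Preliminaries}\label{sec:prelim}

We write \(H(D)=H(X_D)\) for \(D\subseteq V\), with logarithms to base two. The indicator vector of \(D\) is \(\one_D\). A \emph{chain} is a family of sets totally ordered by inclusion.

\subsection*{Secret key capacity and fractional partitions}

Consider a sequence of protocols in which the terminals observe \(n\) independent copies of \(X_V\) and exchange public messages \(\mathbb F\). A rate \(R\) is achievable if every target can recover a key \(K\in\mathcal K\) with vanishing error probability, while \(\log|\mathcal K|-H(K\mid\mathbb F)\to0\) and \(\liminf n^{-1}\log|\mathcal K|\ge R\). The supremum of achievable rates is \(\CSK(A)\).

\begin{definition}[Fractional partitions]
Let \(\mathcal D(A)=\{D\subsetneq V:D\cap A\ne\emptyset\}\). The polytope \(M(A)\) of \emph{fractional partitions} consists of the nonnegative vectors \((\mu_D)_{D\in\mathcal D(A)}\) with \(\sum_D\mu_D\one_D=\one_V\). We put \(|\mu|=\sum_D\mu_D\) and \(\supp(\mu)=\{D:\mu_D>0\}\).
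\end{definition}

Any set in the support omits some terminal, so \(|\mu|>1\). For a set function \(f\), define
\[
 I_\mu(f)=\frac{\sum_D\mu_Df(D)-f(V)}{|\mu|-1}.
\]

\begin{theorem}[Csisz\'ar and Narayan \cite{cn}]\label{thm:cn}
Every finite-alphabet DMMS satisfies \(\CSK(A)=\min_{\mu\in M(A)}I_\mu(H)\).
\end{theorem}

The usual form of this theorem is \(\CSK(A)=H(V)-\max_\lambda\sum_B\lambda_BH(X_B\mid X_{V\setminus B})\). There, \(B\) ranges over nonempty sets not containing \(A\), and \(\lambda\ge0\) satisfies \(\sum_B\lambda_B\one_B=\one_V\). The bijection \(\lambda_{V\setminus D}=\mu_D/(|\mu|-1)\) converts one form into the other.

We use three elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item Adding a modular function \(D\mapsto\sum_{v\in D}w_v\) to \(f\) does not change \(I_\mu(f)\).
\item If \(\mu=\sum_jt_j\nu_j\) is a convex combination, then \(I_\mu(f)\) is the average of the \(I_{\nu_j}(f)\) with weights proportional to \(t_j(|\nu_j|-1)\).
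\item A point \(\mu\) is a vertex of \(M(A)\) if and only if the vectors \(\one_D\), \(D\in\supp(\mu)\), are linearly independent. In particular, vertices are rational.
\end{enumerate}

\subsection*{The \texorpdfstring{\(d\)}{d}-fold partition bound}

An \emph{\(e\)-fold partition} is a list \(D_1,\dots,D_N\) of members of \(\mathcal D(A)\), with repetitions allowed, that covers every terminal exactly \(e\ge1\) times. Dividing the multiplicities by \(e\) gives a point \(\mu\in M(A)\) with
\begin{equation}\label{eq:list}
 I_\mu(H)=\frac{\sum_{p=1}^NH(D_p)-eH(V)}{N-e}.
\end{equation}
The \emph{denominator} of a rational \(\mu\) is the least \(e\ge1\) for which \(e\mu\) is integral.

\begin{definition}
The \emph{\(d\)-fold partition bound} \(U_d(A)\) is the minimum of \eqref{eq:list} over all \(e\)-fold partitions with \(e\le d\).
\end{definition}

Thus \(U_1(A)\) is the partition bound, and \(U_1(A)\ge U_2(A)\ge\dots\ge\CSK(A)\).

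\subsection*{Minimal balanced collections}

\begin{definition}
A family \(\mathcal T\) of subsets of a finite set \(S\) is a \emph{minimal balanced collection} \cite{shapley} if its indicator vectors are linearly independent and \(\sum_{T\in\mathcal T}w_T\one_T=\one_S\) for some positive weights \(w_T\). These weights are unique and rational, and their least common denominator is the \emph{denominator} of \(\mathcal T\). The \emph{width} of \(\mathcal T\) is the least number of chains into which it can be divided. We allow the empty collection on \(S=\emptyset\), with denominator one.

Let \(\Delta(k,h)\) be the largest denominator of a minimal balanced collection of width at most \(k\) on at most \(h\) points.
\end{definition}

The function \(\Delta\) is nondecreasing in both arguments.

\section{Main Results}\label{sec:main}

\begin{definition}[Basic fractional partitions]
A fractional partition is \emph{nested} if, for each target \(a\), the sets in its support that contain \(a\) form a chain. It is \emph{basic} if it is nested and is a vertex of \(M(A)\). The set of basic fractional partitions is denoted by \(\mathcal E(A)\).
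\end{definition}

After taking complements, nestedness is the covering property of \cite{pb}.

\begin{theorem}[Classification of tight bounds]\label{thm:class}
Fix \(m\) and \(A\subseteq[m]\) with \(|A|\ge2\). For a nonempty closed set \(\mathcal F\subseteq M(A)\), the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item \(\CSK(A)=\min_{\mu\in\mathcal F}I_\mu(H)\) for every finite-alphabet DMMS.
\item The same equality holds for every DMMS with binary components and a strictly positive joint pmf.
\item \(\mathcal E(A)\subseteq\mathcal F\).
\end{enumerate}
\end{theorem}

The set \(\mathcal E(A)\) has the following explicit description.

\begin{proposition}\label{prop:structure}
The basic fractional partitions are exactly those obtained as follows.
\begin{enumerate}[label=(\arabic*)]
\item Choose a set \(S\) of helpers, and divide \(V\setminus S\) into at least two blocks, each containing a target. Call these blocks \emph{cores}.
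\item Choose a minimal balanced collection \(\mathcal T\) on \(S\), with weights \(w_T\).
\item For each \(T\in\mathcal T\), choose a nonempty union of cores \(G_T\), and give \(G_T\cup T\) weight \(w_T\). For every core \(C\), the sets \(G_T\cup T\) containing \(C\) must form a chain of total weight less than one.
\item Give each core \(C\) the weight \(1-\sum_{T:\,C\subseteq G_T}w_T\).
\end{enumerate}
\end{proposition}

The choice \(S=\emptyset\) gives the ordinary partitions. Our second theorem determines when a given denominator suffices. Part (a) is the theorem of \cite{pb}, which our proof recovers.

\begin{theorem}[Tightness of the \(d\)-fold bound]\label{thm:denom}
Let \(k=|A|\ge2\) and \(h=m-k\). Then \(U_d(A)=\CSK(A)\) for every finite-alphabet DMMS if and only if \(d\ge\Delta(k,h)\). This condition holds
\begin{enumerate}[label=(\alph*)]
\item for \(d=1\) if and only if \(k=2\) or \(h\le2\);
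\item for \(d=2\) if and only if \(k=2\), \(h\le3\), or \((k,h)=(3,4)\);
\item for \(d=3\) if and only if \(k=2\), \(h\le4\), or \((k,h)=(3,5)\).
\end{enumerate}
Moreover, if \(\kappa=\min\{k,h\}\ge3\), then
\begin{equation}\label{eq:growth}
 2^{\lfloor h/3\rfloor}\le\Delta(k,h)\le\kappa^{h/2},
 \qquad
 \Delta(k,h)=\kappa^{(1/2-o(1))h},
\end{equation}
where \(o(1)\to0\) as \(\kappa\to\infty\), uniformly in \(k\) and \(h\).
\end{theorem}

Three helpers form the first case in which the partition bound fails. Here one family of additional terms is necessary and sufficient.

\begin{corollary}[Three helpers]\label{cor:three}
Let \(V\setminus A=\{v_1,v_2,v_3\}\). Then \(\mathcal E(A)\) consists of the ordinary partitions and the following \(2\)-fold partitions. Partition \(A\) into blocks, and choose three disjoint nonempty unions of blocks \(G_1,G_2,G_3\). Take the sets
\[
 G_1\cup\{v_2,v_3\},\qquad G_2\cup\{v_1,v_3\},\qquad G_3\cup\{v_1,v_2\},
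\]
one copy of each block inside \(G_1\cup G_2\cup G_3\), and two copies of every other block.
\end{corollary}

For example, when \(m=6\) and \(A=\{1,2,3\}\),
\[
 \CSK(A)=\min\Bigl\{U_1(A),\ \min_\pi\frac14\Bigl[\sum_{a\in A}\bigl(H(\{a\})+H(\{a,4,5,6\}\setminus\{\pi(a)\})\bigr)-2H(V)\Bigr]\Bigr\},
\]
where \(\pi\) ranges over the six bijections from \(A\) to \(\{4,5,6\}\).

Our last theorem shows that no fixed denominator closes the multiplicative gap. A source is \emph{linear over \(\mathbb F_2\)} if each component is a linear image of one uniformly distributed binary vector.

\begin{theorem}[A gap independent of \(d\)]\label{thm:gap}
For every \(k\ge3\), \(d\ge1\) and \(0<\epsilon<1\), there is a source linear over \(\mathbb F_2\), with \(k\) targets and a number of helpers depending on \(k,d,\epsilon\), such that
\[
 U_d(A)\ge\Bigl(\frac{3k-3}{2k-1}-\epsilon\Bigr)\CSK(A)>0.
\]
\end{theorem}

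\section{Proof of the classification}\label{sec:basic}

\subsection{Basic fractional partitions suffice}

\begin{lemma}\label{lem:suff}
For every source, some basic fractional partition minimizes \(I_\mu(H)\) over \(M(A)\).
\end{lemma}

\begin{proof}
By (F2), some vertex is optimal. Write it as an \(e\)-fold partition \(D_1,\dots,D_N\). As long as two incomparable sets in the list share a target, replace them by their union and intersection, temporarily allowing \(V\) in the list. Every set still meets \(A\), and every terminal is still covered \(e\) times. By submodularity of entropy, the value \eqref{eq:list} does not increase. The process ends because \(\sum_p|D_p|^2\) increases at each step.

Now delete all copies of \(V\). Each deletion reduces both \(N\) and \(e\) by one, and so preserves the numerator and denominator of \eqref{eq:list}. Since \(N>e\), the list does not become empty. We obtain a nested optimal \(\mu\).

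Write \(\mu\) as a convex combination of vertices with positive coefficients. Their supports lie in \(\supp(\mu)\), so they are nested. By (F2), they are optimal.
\end{proof}

\subsection{Every basic fractional partition is necessary}

\begin{lemma}\label{lem:nec}
For every \(\mu\in\mathcal E(A)\), there is a strictly positive pmf on \(\{-1,1\}^m\) for which \(\mu\) is the unique minimizer of \(I_\nu(H)\) over \(\nu\in M(A)\).
\end{lemma}

\begin{proof}
We first construct a set function with this property, and then approximate it by entropies. Put
\[
 \mathcal L=\supp(\mu)\cup\{V\},\qquad \mathcal N=\mathcal L\cup\{\{a\}:a\in A\}.
\]
Every member of \(\mathcal N\) contains a target, and members that share a target are comparable. Hence the supersets in \(\mathcal N\) of any member form a chain. Inclusion therefore makes \(\mathcal N\) a tree with root \(V\) and leaves \(\{a\}\), \(a\in A\). Different branches may share helpers.

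Let \(q(D)=3m-|D|\) for \(D\in\mathcal L\), and \(q(D)=3m\) for \(D\in\mathcal N\setminus\mathcal L\). Thus \(2m\le q\le3m\). For each non-leaf \(D\), set
\[
 c_D=\sum_{D'\text{ a child of }D}q(D')-q(D).
\]
If \(D\) has at least two children, then \(c_D\ge m\). If it has one child \(D'\), then \(q(D')\ge3m-|D'|>q(D)\). So \(c_D>0\) in both cases. With the last sum taken over non-leaves, define
\[
 g(T)=|T|+\sum_{a\in T\cap A}q(\{a\})-\sum_{D\subseteq T}c_D .
\]
The members of \(\mathcal N\) contained in \(T\) form disjoint full subtrees. Telescoping in each of them gives
\[
 g(T)=|T|+\sum_{D\in\mathcal N_T}q(D),
\]
where \(\mathcal N_T\) consists of the maximal members of \(\mathcal N\) contained in \(T\).

Suppose that \(T\) meets \(A\), so that \(\mathcal N_T\ne\emptyset\). If \(|\mathcal N_T|\ge2\), then \(g(T)\ge4m\). If \(\mathcal N_T=\{D\}\), then \(g(T)\ge3m\), with equality exactly when \(T=D\in\mathcal L\). In particular, \(g(V)=3m\). It follows that
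\[
 I_\nu(g)=3m+\frac{\sum_D\nu_D\,(g(D)-3m)}{|\nu|-1}\ge3m,
\]
with equality if and only if \(\supp(\nu)\subseteq\supp(\mu)\). By (F3), this happens only for \(\nu=\mu\).

For small \(\epsilon>0\), consider the strictly positive pmf
\[
 P(x)=2^{-m}\Bigl(1+\epsilon\sum_D\sqrt{c_D}\prod_{v\in D}x_v\Bigr),\qquad x\in\{-1,1\}^m .
\]
Its marginal on \(T\) is \(2^{-|T|}(1+\epsilon\phi_T)\), where \(\phi_T\) retains the terms with \(D\subseteq T\). Under the uniform distribution, \(\phi_T\) has mean zero and second moment \(\sum_{D\subseteq T}c_D\). Taylor expansion gives
\[
 H(T)=|T|-\frac{\epsilon^2}{2\ln2}\sum_{D\subseteq T}c_D+O(\epsilon^3).
\]
By (F1), each vertex \(\nu\) of \(M(A)\) satisfies \(I_\nu(H)=\frac{\epsilon^2}{2\ln2}I_\nu(g)+O(\epsilon^3)\). There are finitely many vertices, so for small \(\epsilon\), the vertex \(\mu\) is strictly better than all the others. By (F2), it is the unique minimizer over \(M(A)\).
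\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Theorem~\ref{thm:cn} and Lemma~\ref{lem:suff} show that (iii) implies (i), and (i) clearly implies (ii). If some \(\mu\in\mathcal E(A)\) lies outside \(\mathcal F\), take the source of Lemma~\ref{lem:nec}. The minimum over the compact set \(\mathcal F\) is attained at a point other than \(\mu\), so it exceeds the capacity. Thus (ii) implies (iii).
\end{proof}

\subsection{The structure of basic fractional partitions}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Let \(\mu\) be basic. For \(a\in A\), let \(C_a\) be the smallest support set containing \(a\). The support sets containing \(a\) have total weight one, and all of them contain \(C_a\). Hence no other support set meets \(C_a\). So every support set contains \(C_a\) or is disjoint from it.

The distinct sets \(C_a\) are therefore disjoint, and we take them as the cores. Since \(|\mu|>1\), some support set avoids \(C_a\), so there are at least two cores. Let \(S\) be the set of terminals outside the cores. Every support set is a nonempty union of cores together with a subset of \(S\).

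Suppose that \(\sum_Dz_D\one_{D\cap S}=0\), where \(D\) runs over the support sets that are not cores. Then \(\sum_Dz_D\one_D\) vanishes on \(S\) and is constant on each core, so it is a linear combination of the indicators of the cores. By (F3), every \(z_D\) is zero. Thus the sets \(D\cap S\), with weights \(\mu_D\), form a minimal balanced collection on \(S\). Conditions (3) and (4) hold because \(\mu\) is nested and each core has positive weight.

Conversely, steps (1)--(4) give nested weights that cover each terminal with total weight one. All sets used are proper: \(S\in\mathcal T\) would force \(w_S=1\), contrary to (3). Finally, restricting a linear relation among these sets to \(S\) shows that each \(G_T\cup T\) has coefficient zero. The cores are disjoint, so their coefficients vanish too.
\end{proof}

\section{Denominators of basic fractional partitions}\label{sec:denom}

\subsection{Reduction to balanced collections}

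\begin{lemma}\label{lem:reduce}
The largest denominator of a member of \(\mathcal E(A)\) is \(\Delta(k,h)\).
\end{lemma}

\begin{proof}
In Proposition~\ref{prop:structure}, \(\mu\) has the same denominator as \(\mathcal T\). There are at most \(k\) cores, so condition (3) shows that \(\mathcal T\) has width at most \(k\).

Conversely, let \(\mathcal T\) be a minimal balanced collection on a set \(S\) of helpers, divided into possibly empty chains \(\mathcal T_a\), \(a\in A\). Partition \(V\setminus S\) into \(k\) sets \(C_a\) with \(a\in C_a\). Give \(C_a\cup T\) weight \(w_T\) for \(T\in\mathcal T_a\), and give \(C_a\) weight \(1-\sum_{T\in\mathcal T_a}w_T\). The latter is nonnegative because the members of a nonempty chain \(\mathcal T_a\) have a common point. The result is a nested fractional partition with the same denominator as \(\mathcal T\). Its support is linearly independent, by restriction to \(S\) as above.
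\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lem:upper}
For \(h\ge1\), we have \(\Delta(k,h)\le\min\{k,h\}^{h/2}\). Moreover,
\[
 \Delta(2,h)=\Delta(k,2)=1,\qquad \Delta(k,3),\,\Delta(3,4)\le2,\qquad \Delta(k,4),\,\Delta(3,5)\le3 .
\]
\end{lemma}

\begin{proof}
Consider a minimal balanced collection of \(n\ge1\) sets, divided into at most \(k\) chains. Linear independence gives \(n\le h\). In each chain \(T_1\subsetneq T_2\subsetneq\cdots\), replace \(T_j\) by \(T_j\setminus T_{j-1}\), where \(T_0=\emptyset\), and give it weight \(\sum_{i\ge j}w_{T_i}\). This preserves linear independence, the balance equations and the denominator.

The incidence matrix of the new sets has one row per point and one group of columns per chain. Each row has at most one \(1\) in each group. Choose \(n\) rows forming a nonsingular matrix \(W\). By Cramer's rule, the denominator divides \(\det W\).

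Hadamard's inequality gives \(|\det W|\le\min\{k,n\}^{n/2}\), which proves the first claim. Its standard form for \(0/1\) matrices is \(|\det W|\le2^{-n}(n+1)^{(n+1)/2}\). This gives the bounds \(1,1,2,3\) for \(n=1,2,3,4\).

If there are at most two groups, negate the columns of the second. Each row then has at most one \(1\) and at most one \(-1\), so the matrix is totally unimodular. Hence \(|\det W|=1\).

It remains to treat three nonempty groups with \(n\le5\). One group is a single column \(z\). The other columns form a totally unimodular matrix \(W'\) of rank \(n-1\). Expansion along \(z\) gives \(\det W=c^{\mathsf T}z\), where \(c\in\{0,\pm1\}^n\) and \(c^{\mathsf T}W'=0\).

Form a directed multigraph whose vertices are the columns of \(W'\) and an extra vertex \(o\). Each row gives an edge from its column in the second group to its column in the first, with \(o\) replacing a missing end. The underlying graph is connected, because the columns of a component avoiding \(o\) would be dependent. It has \(n\) vertices and \(n\) edges, so it has exactly one cycle, possibly a loop.

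The equation \(c^{\mathsf T}W'=0\) says that the flow \(c\) is conserved at every vertex other than \(o\), and hence also at \(o\). So \(c\) is supported on the cycle. At each vertex other than \(o\), all edges point in or all point out, so the signs of \(c\) alternate there. At most \(\lceil n/2\rceil\) entries of \(c\) are therefore positive, and at most that many are negative. Thus \(|\det W|\le\lceil n/2\rceil\), which gives the bounds on \(\Delta(3,4)\) and \(\Delta(3,5)\).
\end{proof}

\subsection{Lower bounds}

Consider an array \((x_{vi})\) with \(k\) columns whose rows are probability vectors. Introduce one unknown \(\xi_{i,\alpha}\) for each positive value \(\alpha\) occurring in column \(i\), and put \(\xi_{i,0}=0\). Call the array \emph{rigid} if \(\xi_{i,\alpha}=\alpha\) is the only real solution of
\[
 \sum_i\xi_{i,x_{vi}}=1\qquad\text{for every row }v.
\]
A rigid array stays rigid when we add rows whose equations determine all the new unknowns. We write \(\bu_i\) for the \(i\)th unit vector.

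\begin{lemma}\label{lem:rigid}
The entries of a rigid array with \(k\) columns and at most \(h\) rows have a common denominator of at most \(\Delta(k,h)\).
\end{lemma}

\begin{proof}
Rigidity says that the sets \(\{v:x_{vi}=\alpha\}\), indexed by the unknowns, have linearly independent indicators. The same then holds for the sets \(\{v:x_{vi}\ge\alpha\}\), which form at most \(k\) chains. Give the latter set weight \(\alpha-\alpha'\), where \(\alpha'\) is the next smaller value in column \(i\), or zero if there is none. Row \(v\) is covered with weight \(\sum_ix_{vi}=1\), so this is a minimal balanced collection. Every entry is a sum of its weights.
\end{proof}

\begin{lemma}\label{lem:small}
We have \(\Delta(3,h)\ge2^{\lfloor h/3\rfloor}\), \(\Delta(4,4)\ge3\), \(\Delta(3,5)\ge3\) and \(\Delta(4,5)\ge4\).
\end{lemma}

\begin{proof}
For \(a=1,\frac12,\frac14,\dots\) in turn, add the three rows
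\[
 (1-a,\,a/2,\,a/2),\qquad(1-a/2,\,a/2,\,0),\qquad(1-a/2,\,0,\,a/2).
\]
At each step \(\xi_{1,1-a}\) is already determined. The last two rows give \(\xi_{2,a/2}=\xi_{3,a/2}\), and the first gives their sum. All three new unknowns are thus determined, and Lemma~\ref{lem:rigid} gives the first bound.

For the other bounds, use the arrays
\[
 \frac13\begin{pmatrix}0&1&1&1\\1&0&1&1\\1&1&0&1\\1&1&1&0\end{pmatrix},\qquad
 \frac13\begin{pmatrix}1&2&0\\0&2&1\\2&1&0\\2&0&1\\1&1&1\end{pmatrix},\qquad
 \frac14\begin{pmatrix}3&1&0&0\\3&0&1&0\\2&1&1&0\\2&0&0&2\\0&1&1&2\end{pmatrix}.
\]
In the first, subtracting equations shows that all four unknowns are equal. In each of the other two, subtract the second equation from the first and the fourth from the third. This shows that the three unknowns of the last row are in the ratio \(1:1:1\), respectively \(1:1:2\). The last row fixes their values, and the remaining unknowns follow. All three arrays are therefore rigid.
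\end{proof}

Let \(\chi(n)\) be the largest absolute value of an entry in the inverse of an invertible \(n\times n\) matrix with entries in \(\{0,1\}\).

\begin{theorem}[Alon and V\~u \cite{av}]\label{thm:av}
As \(n\to\infty\), \(\chi(n)=n^{(1/2+o(1))n}\).
\end{theorem}

Alon and V\~u also obtain this growth rate for the degree of indecomposable regular hypergraphs, which essentially settles the case of unrestricted width. To keep the width bounded, we place successively smaller copies of their construction in the same \(k\) columns.

\begin{lemma}\label{lem:product}
If \(h=h_1+\dots+h_t\) with \(3\le h_j\le k\) for all \(j\), then \(\Delta(k,h)\ge\prod_j\chi(h_j-2)\).
\end{lemma}

\begin{proof}
We first build a rigid array with \(n+1\) rows, at most \(n+1\) columns, and a positive entry of at most \(1/\chi(n)\). Take a \(0/1\) matrix \(B\) such that \(B^{-1}\bu_q\) has an entry of absolute value \(\chi(n)\). Express \(\bu_q\) in terms of the columns of \(B\), and omit the columns with coefficient zero. This gives a relation
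\[
 \sum_lz_lb_l=0
\]
among at most \(n+1\) vectors \(b_l\in\{0,1\}^n\), and it is their only relation up to scaling. All \(z_l\) are nonzero, one equals \(-1\), and one has absolute value \(\chi(n)\).

Append a zero coordinate to each \(b_l\). Set \(b'_l=b_l\) if \(z_l>0\), and \(b'_l=\one-b_l\) otherwise. With \(Z=\sum_{z_l<0}|z_l|\), we have
\[
 \sum_l|z_l|\,b'_l=Z\one .
\]
The vectors \(b'_l\) are linearly independent. Indeed, if \(\sum_lc_lb'_l=0\), the last coordinate gives \(\sum_{z_l<0}c_l=0\). Then \(\sum_l\sgn(z_l)c_lb_l=0\), so \(c_l=\gamma|z_l|\) for some \(\gamma\), and \(\gamma Z=0\). In particular, each \(b'_l\) is nonzero, so \(Z\ge\max_l|z_l|\ge\chi(n)\). The array with columns \(|z_l|b'_l/Z\) is rigid and has the entry \(1/Z\). Denote its rows by \(x_v\).

Now suppose that a rigid array with \(k\ge n+2\) columns has an entry \(a>0\) in column \(i\). Choose \(j\ne i\) and add the row \(a\bu_i+(1-a)\bu_j\), which determines \(\xi_{j,1-a}\). Then add the rows \((1-a)\bu_j+ax_v\), with the \(x_v\) placed in columns other than \(j\). Their equations are those of the rigid array \((x_v)\) with right side \(a\), so they determine all new unknowns. Using \(n+2\) further rows, we have produced a positive entry of at most \(a/\chi(n)\).

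The same step can be applied to the empty array with \(a=1\). Repeat it with \(n=h_1-2,\dots,h_t-2\). The final array has a positive entry of at most \(\prod_j\chi(h_j-2)^{-1}\), and Lemma~\ref{lem:rigid} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:denom}]
Only finitely many fractional partitions have denominator at most \(d\). So the first assertion follows from Theorem~\ref{thm:class} and Lemma~\ref{lem:reduce}.

Lemma~\ref{lem:upper} gives the positive cases of (a)--(c). By monotonicity, the negative cases follow from these bounds of Lemma~\ref{lem:small}:
\[
 \Delta(3,3)\ge2;\qquad \Delta(4,4),\,\Delta(3,5)\ge3;\qquad \Delta(4,5),\,\Delta(3,6)\ge4 .
\]
The same two lemmas give the inequalities in \eqref{eq:growth}.

For \(\kappa\ge6\), divide \(h\) into \(\lceil h/\kappa\rceil\) nearly equal integers \(h_j\). They lie between \(\lfloor\kappa/2\rfloor\) and \(\kappa\). By Theorem~\ref{thm:av}, \(\log\chi(h_j-2)\ge(\frac12-o(1))h_j\log\kappa\), with an error depending only on \(\kappa\). Lemma~\ref{lem:product} completes the proof.
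\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Apply Proposition~\ref{prop:structure} with \(S\ne\emptyset\). All weights \(w_T\) are less than one and \(\Delta(k,3)\le2\), so they all equal \(1/2\). Each point of \(S\) then lies in exactly two members of \(\mathcal T\). Linear independence forces \(|S|=|\mathcal T|=3\), with \(\mathcal T\) consisting of the three pairs. These are incomparable, so condition (3) says precisely that the three sets \(G_T\) are disjoint.
\end{proof}

\section{Counterexamples with a gap independent of \texorpdfstring{\(d\)}{d}}\label{sec:gap}

We now prove Theorem~\ref{thm:gap}. Our construction borrows its geometry from integrality gap examples for multiway cut. The hexagon in a subdivided triangle comes from \cite{ct,kksty}, and a copy is placed on every triple of targets as in \cite{amm}. Our telescoping sums play the role of the flows attached to labels in \cite{cm}. We use parity checks on three terminals, which give the hypergraph cut objective studied in \cite{ce}. We repeat them at many scales in order to control all denominators up to \(d\).

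\subsection{Triangles with three different labels}

The following lemma is an instance of the coarse differentiation method \cite{efw,lr}. Two points of \(\mathbb Z^2\) are \emph{adjacent} if their distance is one. For \(J\ge1\), let \(\mathcal R=\{3\cdot6^q:0\le q<J\}\).

\begin{lemma}\label{lem:scales}
Label the points of \(\mathbb Z^2\) so that exactly \(L<\infty\) adjacent pairs have different labels. Let \(\tau_r\) be the number of points \(v\) for which \(v\), \(v+(r,0)\) and \(v+(0,r)\) have three different labels. Then \(\sum_{r\in\mathcal R}\tau_r/r\le40L\).
\end{lemma}

\begin{proof}
Let \(\delta(w)\) count the points \(v\) whose label differs from that of \(v+w\). Then \(\delta(w+w')\le\delta(w)+\delta(w')\), and hence \(\delta(w)\le\|w\|_1L\). Put \(\eta(w)=6\delta(w)-\delta(6w)\).

Call an ordered triple of points \emph{broken} if its middle label differs from both of the others. For \(c\in\{2,3\}\), the number of broken triples \((v,v+w,v+cw)\) is at most
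\begin{equation}\label{eq:broken}
 \delta(w)+\delta((c-1)w)-\delta(cw)\le c\,\delta(w)-\delta(cw)\le\eta(w).
\end{equation}
Indeed, every \(v\) contributes a nonnegative amount to the first expression, and a broken triple contributes at least one.

Let \(p_1,p_2,p_3\) be a triangle counted by \(\tau_r\), where \(r=3\cdot6^q\). Its centroid \(o\) is a lattice point. Put \(p_i^*=3o-2p_i\), so that \(p_i\) is the midpoint of the other two starred points. We claim that one of the six triples
\[
 (p_1,o,p_1^*),\quad(p_2,o,p_2^*),\quad(p_3,o,p_3^*),\quad
 (p_2^*,p_1,p_3^*),\quad(p_3^*,p_2,p_1^*),\quad(p_1^*,p_3,p_2^*)
\]
is broken. Suppose not. The label of \(o\) differs from those of at least two vertices, say \(p_2\) and \(p_3\). Then \(p_2^*\) and \(p_3^*\) have the label of \(o\). The last two triples now force \(p_1^*\) to have both the label of \(p_2\) and that of \(p_3\), which is impossible.

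Each of the six triples has the form considered in \eqref{eq:broken}, and its position determines the triangle. Their steps are \(6^qw\), where \(w\) runs, up to sign, over
\[
 (1,1),\quad(-2,1),\quad(1,-2),\quad(3,-3),\quad(0,3),\quad(3,0).
\]
Thus \(\tau_r\le\sum_w\eta(6^qw)\). For each \(w\), the sum \(\sum_{q<J}\eta(6^qw)/(3\cdot6^q)\) telescopes to at most \(2\delta(w)\). The \(\ell_1\) norms of the six vectors add up to \(20\), which proves the lemma.
\end{proof}

\subsection{The source}

A \emph{parity check} on a nonempty set \(E\) of terminals gives one bit to each terminal in \(E\), uniformly subject to the bits having sum zero modulo two. It contributes \(|D\cap E|\) to \(H(D)\), less one if \(E\subseteq D\).

Our source consists of independent parity checks with rational weights. An integer weight means that many independent copies. Multiplying all weights by a common denominator does not affect the ratio in Theorem~\ref{thm:gap}, so we compute with the rational weights directly.

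Given an \(e\)-fold partition \(D_1,\dots,D_N\), label each terminal \(x\) by the \(e\)-element set \(\sigma(x)=\{p:x\in D_p\}\). The numerator of \eqref{eq:list} is then the weighted sum, over all checks, of
\[
 \cost(E)=e-\Bigl|\bigcap_{x\in E}\sigma(x)\Bigr| .
\]
For \(x,x'\in E\), we have \(\cost(E)\ge|\sigma(x')\setminus\sigma(x)|\).

Fix \(k\ge3\) and \(d\). Let \(J\) be large and \(n=6^J\). Below, all \(o(\cdot)\) terms refer to \(J\to\infty\). Each \(r\in\mathcal R\) is at most \(n\), and \(\sum_{r\in\mathcal R}r\le n\). The terminals and targets are
\[
 V=\Bigl\{x\in\mathbb Z_{\ge0}^k:\sum_ix_i=3n\Bigr\},\qquad a_i=3n\,\bu_i\quad(i\in[k]).
\]
Write \(\bar s=\min\{n,\max\{0,s\}\}\). For each ordered triple \((i,j,l)\) of distinct indices, define \(Q_{ijl}:\mathbb Z^2\to V\) by
\[
 Q_{ijl}(s,t)=\bar s\,\bu_i+(n+\bar t\,)\,\bu_j+(2n-\bar s-\bar t\,)\,\bu_l .
\]
The three squares given by the cyclic shifts of a triple form a hexagon. They meet according to
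\begin{equation}\label{eq:glue}
 Q_{ijl}(n,t)=Q_{lij}(n-t,0),\qquad0\le t\le n.
\end{equation}
The side \(Z_{jl}=\{Q_{ijl}(0,t):0\le t\le n\}\) does not depend on \(i\), and \(Z_{jl}=Z_{lj}\).

For every ordered triple, with \(Q=Q_{ijl}\), we include the following checks.
\begin{enumerate}[label=(\alph*)]
\item \(\{Q(s,n),a_j\}\) for \(0\le s\le n\), with weight \(1\).
\item \(\{Q(s,t),Q(s+r,t),Q(s,t+r)\}\) for \(r\in\mathcal R\) and \(-r\le s,t\le n\), with weight \(1/(Jr)\).
\item \(\{Q(v),Q(v')\}\) for each adjacent pair \(v,v'\) in \([-n,2n]^2\), with weight \(40d/J\).
\end{enumerate}
For every unordered pair \(\{j,l\}\), we also include the following.
\begin{enumerate}[label=(\alph*),start=4]
\item \(\{x,a_j\}\) and \(\{x,a_l\}\) for \(x\in Z_{jl}\), each with weight \(2\).
\end{enumerate}
Repeated checks are kept separately. A check on a single terminal has cost zero.

\subsection{Bounding the capacity}

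\begin{lemma}\label{lem:cap}
This source satisfies \(0<\CSK(A)\le\bigl(k(2k-1)/3+o(1)\bigr)n\).
\end{lemma}

\begin{proof}
The shared bits of type (d) join all targets in a connected graph, so the capacity is positive.

The sets \(\{x:x_i\ge s\}\), for \(i\in[k]\) and \(1\le s\le3n\), form a \(3n\)-fold partition. For this partition, \(N-e=3n(k-1)\) and \(\cost(E)=3n-\sum_i\min_{x\in E}x_i\). A check of type (a) costs \(n\), one of type (b) costs at most \(r\), and one of type (c) costs at most \(1\). So each ordered triple contributes at most
\[
 n(n+1)+\frac1J\sum_{r\in\mathcal R}(n+r+1)^2+O(dn^2/J)=(2+o(1))n^2 .
\]
The two checks of type (d) at a point \(x\) have costs adding up to \(3n\). Each unordered pair therefore contributes \(6n(n+1)\). The numerator of \eqref{eq:list} is at most
\[
 \bigl(2k(k-1)(k-2)+3k(k-1)+o(1)\bigr)n^2=\bigl(k(k-1)(2k-1)+o(1)\bigr)n^2 .
\]
Divide by \(3n(k-1)\) and apply Theorem~\ref{thm:cn}.
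\end{proof}

\subsection{Bounding all partitions of small denominator}

\begin{lemma}\label{lem:Ud}
This source satisfies \(U_d(A)\ge\bigl(k(k-1)-o(1)\bigr)n\).
\end{lemma}

\begin{proof}
Fix an \(e\)-fold partition with \(e\le d\), and choose one target in each \(D_p\) as its representative. For each ordered triple, let
\[
 P_{ijl}=\{p:a_i\text{ represents }D_p\text{ and }a_j,a_l\notin D_p\},\qquad y_{ijl}(x)=|\sigma(x)\cap P_{ijl}| .
\]
The sets \(P_{ijl}\) and \(P_{jli}\) are disjoint.

\emph{Checks of types (b) and (c).} Fix a triple, write \(Q=Q_{ijl}\), and put
\[
 \Theta_{ijl}=\sum_{t=0}^n\bigl[y_{ijl}(Q(n,t))-y_{ijl}(Q(0,t))\bigr]+\sum_{s=0}^n\bigl[y_{jli}(Q(s,n))-y_{jli}(Q(s,0))\bigr].
\]
For \(r\in\mathcal R\), consider the check \(E\) on \(x=Q(s,t)\), \(x'=Q(s+r,t)\) and \(x''=Q(s,t+r)\). Define
\[
 \theta_r(s,t)=\one_{\{t\ge0\}}\bigl(y_{ijl}(x')-y_{ijl}(x)\bigr)+\one_{\{s\ge0\}}\bigl(y_{jli}(x'')-y_{jli}(x)\bigr).
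\]
The map \(Q\) truncates its arguments to \([0,n]\), so telescoping along rows and columns gives
\[
 \sum_{-r\le s,t\le n}\theta_r(s,t)=r\,\Theta_{ijl}.
\]
Since \(P_{ijl}\) and \(P_{jli}\) are disjoint,
\[
 \theta_r(s,t)\le\bigl|(\sigma(x')\cup\sigma(x''))\setminus\sigma(x)\bigr| .
\]
If two of the three labels coincide, the right side equals \(|\sigma(x')\setminus\sigma(x)|\) or \(|\sigma(x'')\setminus\sigma(x)|\), and so is at most \(\cost(E)\). In any case it is at most \(\cost(E)+d\).

Label each lattice point \(v\in[-n,2n]^2\) by \(\sigma(Q(v))\), and give all other lattice points one new label. By Lemma~\ref{lem:scales}, the weighted cost of type (b) for this triple is at least
\[
 \Theta_{ijl}-\frac dJ\sum_{r\in\mathcal R}\frac{\tau_r}r\ge\Theta_{ijl}-\frac{40d}JL .
\]
Exactly \(4(3n+1)\) adjacent pairs cross the boundary of the box. Each of the other pairs counted by \(L\) gives a check of type (c) with cost at least one. Hence types (b) and (c) together contribute at least
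\begin{equation}\label{eq:bc}
 \Theta_{ijl}-\frac{160d(3n+1)}J=\Theta_{ijl}-o(n).
\end{equation}
The error term does not depend on the partition.

By \eqref{eq:glue}, the terms \(y_{ijl}(Q_{ijl}(n,t))\) in \(\Theta_{ijl}\) cancel the terms \(-y_{ijl}(Q_{lij}(s,0))\) in \(\Theta_{lij}\). Therefore
\begin{equation}\label{eq:theta}
 \sum_{(i,j,l)}\Theta_{ijl}=\sum_{(i,j,l)}\sum_{s=0}^ny_{jli}(Q_{ijl}(s,n))-\sum_{(i,j,l)}\sum_{x\in Z_{jl}}y_{ijl}(x).
\end{equation}

\emph{Checks of type (a).} Since \(P_{jli}\subseteq\sigma(a_j)\),
\begin{equation}\label{eq:a}
 \cost(\{Q_{ijl}(s,n),a_j\})\ge|P_{jli}|-y_{jli}(Q_{ijl}(s,n)).
\end{equation}

\emph{Checks of type (d).} For \(x\in Z_{jl}\), let \(b=|\sigma(x)\setminus(\sigma(a_j)\cup\sigma(a_l))|\). Every set has exactly one representative, so \(b=\sum_iy_{ijl}(x)=\sum_iy_{ilj}(x)\), where \(i\notin\{j,l\}\). Also,
\[
 |\sigma(x)\cap\sigma(a_j)|+|\sigma(x)\cap\sigma(a_l)|\le e-b+|\sigma(a_j)\cap\sigma(a_l)| .
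\]
It follows that
\begin{equation}\label{eq:d}
 2\cost(\{x,a_j\})+2\cost(\{x,a_l\})\ge\sum_i\bigl(y_{ijl}(x)+y_{ilj}(x)\bigr)+|\sigma(a_j)\,\triangle\,\sigma(a_l)| .
\end{equation}

Now sum \eqref{eq:bc}, \eqref{eq:a} and \eqref{eq:d}. By \eqref{eq:theta}, all the \(y\) terms cancel. The numerator of \eqref{eq:list} is thus at least
\[
 (n+1)\Bigl[\sum_{(i,j,l)}|P_{ijl}|+\sum_{\{j,l\}}|\sigma(a_j)\,\triangle\,\sigma(a_l)|\Bigr]-o(n).
\]
A set \(D_p\) containing \(\alpha_p\) targets contributes
\[
 (k-\alpha_p)(k-\alpha_p-1)+\alpha_p(k-\alpha_p)=(k-1)(k-\alpha_p)
\]
to the bracket. Since \(\sum_p\alpha_p=ke\), the bracket equals \(k(k-1)(N-e)\). Dividing by \(N-e\ge1\) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
After denominators are cleared, the source is linear over \(\mathbb F_2\). By Lemmas~\ref{lem:cap} and~\ref{lem:Ud},
\[
 \frac{U_d(A)}{\CSK(A)}\ge\frac{k(k-1)-o(1)}{k(2k-1)/3+o(1)}=\frac{3k-3}{2k-1}-o(1).
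\]
It suffices to take \(J\) large.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For each \(m\) and \(A\), the basic fractional partitions are exactly the terms of the Csisz\'ar--Narayan formula that cannot be discarded. They are all ordinary partitions in the cases found in \cite{pb}. With at least three targets, their largest denominator grows at least exponentially in the number of helpers, and no fixed denominator approximates the capacity arbitrarily well for all sources.

Two quantitative questions remain. First, Theorem~\ref{thm:denom} does not give the exact exponential growth rate of \(\Delta(k,h)\) for fixed \(k\). For three targets, it places this rate between \(2^{1/3}\) and \(3^{1/2}\) per helper.

Second, Theorem~\ref{thm:gap} is only a lower bound. For fixed \(k\), the supremum of \(U_d(A)/\CSK(A)\) over all sources of positive capacity, with any number of helpers, is nonincreasing in \(d\). We do not know whether its limit equals \((3k-3)/(2k-1)\).

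\end{document}
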